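# Volume of the Solution Sets of Strictly Pseudomonotone Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We ask whether the solutions of a strictly pseudomonotone vector variational inequality in $\mathbb R^n$ with at most $n$ criteria can occupy positive volume. They can. On every compact convex set with nonempty interior in $\mathbb R^n$, $n\ge2$, there is a strictly $\xi$-pseudomonotone bicriteria problem whose Pareto solutions fill all but an arbitrarily small part of the feasible set. Its data can have any prescribed modulus of continuity $\omega$ with $\omega(s)/s\to\infty$ as $s\downarrow0$. In contrast, for at most $n$ continuous, strictly pseudomonotone components, the weak Pareto solution set has measure zero whenever the components are all monotone, all locally Lipschitz, all gradients, or all strongly pseudomonotone.

## 1. Introduction

Vector variational inequalities (VVIs), which go back to Giannessi [1], are usually analyzed by scalarization. The weak Pareto solutions of a problem with $p$ criteria are the solutions of scalar problems indexed by a $(p-1)$-dimensional simplex of weights. When each scalar problem has exactly one solution, one expects a solution set of dimension at most $p-1$.

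Earlier results support this expectation. For strongly monotone Lipschitz components, Lee et al. [2] obtained the weak solution set as a Lipschitz image of the set of weights. Zhong et al. [3] proved path connectedness results when the scalarizations are strictly pseudomonotone, and Hieu [4] studied the connected components for monotone problems. In multiobjective optimization, parametrizations by a simplex are known for unconstrained strongly convex problems [5, 6], and local manifold descriptions are known under rank conditions [7]. Without strong monotonicity or rank conditions, these results say nothing about volume.

Zuo, Wei, and Chen [8] replaced the strict monotonicity used in the stability analysis of [9] by *strict $\xi$-pseudomonotonicity*, which requires every scalarization to be strictly pseudomonotone. For error bounds, they also considered strongly pseudomonotone components whose combinations need not be strictly pseudomonotone. Two features of that paper suggest our question. First, its examples of $\xi$-pseudomonotone mappings all have monotone components, so they do not show whether the weaker hypothesis admits new solution sets. Second, its Remarks 32 and 35 discuss when the solution set is a singleton, but not how large it is otherwise. We therefore ask: *under these hypotheses, with $p\le n$, can the solution set have positive Lebesgue measure?* We have not found this question in the literature.

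The two hypotheses give opposite answers. With two strictly $\xi$-pseudomonotone criteria, the path of scalarized solutions can fill nearly all of any convex body in $\mathbb R^n$, $n\ge2$, even for data that are Hölder continuous with every exponent below one (Theorem 10). For $p\le n$ continuous, strictly pseudomonotone components, positive volume is impossible if they are all monotone, all locally Lipschitz, or all gradients (Theorem 14). It is also impossible if they are all strongly pseudomonotone, with no assumption on their combinations (Theorem 17). Thus the relaxation in [8] does admit new solution sets, and the regularity in Theorem 10 is optimal.

Several ideas come from other subjects. Sets of positive measure in which each point lies on a line or hyperplane missing the rest of the set are due to Nikodym [10] and Falconer [11]. Katok's foliation [12] is a related example. Our task is to produce such a set while keeping a whole segment of mappings strictly pseudomonotone, and we use rapid oscillations in the manner of Nash [13]. The monotone case of Theorem 14 follows the pattern of the Lipschitz estimate for transport rays [14]. Its gradient case is a simple Fubini argument that may well be folklore.

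Section 2 fixes the notation. Section 3 contains the construction, Section 4 proves the measure-zero results, and Section 5 concludes.

## 2. Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed, and convex, and let $F_1,\dots,F_p:K\to\mathbb R^n$ be continuous. Put $F(x)(v):=(\langle F_i(x),v\rangle)_{i=1}^p$. The problem (VVI), respectively (WVVI), asks for $x\in K$ such that, for all $y\in K$,
$$F(x)(y-x)\notin-\mathbb R^p_+\setminus\{0\},\qquad\text{respectively}\qquad F(x)(y-x)\notin-\operatorname{int}\mathbb R^p_+ .$$
Let $\Sigma$ be the unit simplex in $\mathbb R^p$ and $\Sigma^+$ its relative interior. For $\xi\in\Sigma$, put $f_\xi:=\sum_i\xi_iF_i$. The problem $(\mathrm{VI})_\xi$ asks for $x\in K$ with $\langle f_\xi(x),y-x\rangle\ge0$ for all $y\in K$. We write sol for solution sets and vol for Lebesgue measure. The letter $C$ denotes constants that may change from line to line.

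**Lemma 1** (see [2] and [8, Lemma 1]). *The set* sol(WVVI) *is closed, and*
$$\bigcup_{\xi\in\Sigma^+}\operatorname{sol}(\mathrm{VI})_\xi\subseteq\operatorname{sol}(\mathrm{VVI})\subseteq\operatorname{sol}(\mathrm{WVVI})=\bigcup_{\xi\in\Sigma}\operatorname{sol}(\mathrm{VI})_\xi .$$

**Definition 2** (see [8]). A mapping $H:K\to\mathbb R^n$ is *strictly pseudomonotone* if, for distinct $x,y\in K$, the inequality $\langle H(x),y-x\rangle\ge0$ implies $\langle H(y),y-x\rangle>0$. It is *strongly pseudomonotone* if the same inequality implies $\langle H(y),y-x\rangle\ge\mu\|y-x\|^2$ for a fixed $\mu>0$. The mapping $F$ is *strictly $\xi$-pseudomonotone* if every $f_\xi$, $\xi\in\Sigma$, is strictly pseudomonotone.

Strict pseudomonotonicity of $H$ is equivalent to
$$\max\{\langle H(x),x-y\rangle,\ \langle H(y),y-x\rangle\}>0\tag{1}$$
for all distinct $x,y\in K$.

**Lemma 3.** *If $p\le n$ and each $F_i$ is strictly pseudomonotone, then* sol(WVVI) *is nowhere dense in $\mathbb R^n$.*

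*Proof.* Let $x\in\operatorname{int}K$ be a weak solution. By Lemma 1, some $f_\xi(x)$ vanishes, so there is $v\ne0$ orthogonal to every $F_i(x)$. If $y=x+sv\in K$ with $s\ne0$, then $\langle F_i(y),x-y\rangle<0$ for all $i$, and $y$ is not a weak solution. The closed set sol(WVVI) therefore has no interior point. □

**Example 4.** Let $K=\mathbb R^n$ and $F_i(x)=x-v_i$, where $v_1,\dots,v_{n+1}$ are the vertices of an $n$-simplex. Then sol(WVVI) is that simplex. This explains the restriction $p\le n$.

## 3. Solution Sets of Positive Volume

Let $n\ge2$ and $m=n-1$. Fix a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(s)/s\to\infty$ as $s\downarrow0$.

A *cell* is a set $P\times I\subset\mathbb R^m\times\mathbb R$, where $P$ is an $m$-simplex and $I$ is a compact interval of positive length. Families of cells are always finite and have pairwise disjoint intervals. Fix a cell $X=P_0\times[-1/2,1/2]$, and for mappings on $X$ put
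$$\|H\|_\omega:=\sup_x\|H(x)\|+\sup_{x\ne y}\frac{\|H(x)-H(y)\|}{\omega(\|x-y\|)} .$$
A sequence with bounded Lipschitz constants that tends uniformly to zero also tends to zero in this norm.

Consider $C^\infty$ mappings $Z(t,r)\in\mathbb R$ and $G(t,r)\in\mathbb R^m$ on $\mathbb R^m\times\mathbb R$. Assume that $J:=\partial_rZ>0$ and that $Z(t,r)=r$ outside a compact subset of $\operatorname{int}X$. Then $\Phi(t,r):=(t,Z(t,r))$ is a diffeomorphism of $X$ onto itself with Jacobian determinant $J$. For $|\lambda|\le1$, define $H_\lambda:X\to\mathbb R^n$ by
$$H_\lambda(\Phi(t,r)):=\big(G-(r-\lambda)\nabla_tZ,\ r-\lambda\big).\tag{2}$$
These mappings are exactly the scalarizations of the pair $(H_{-1},H_1)$. For $\alpha\in\mathbb R^m$, set
$$L(Z,G)[\alpha]:=\langle D_t(JG)\alpha,\alpha\rangle-\tfrac14\langle\partial_rG,\alpha\rangle^2-2J\,|\langle D_t^2Z\,\alpha,\alpha\rangle| .$$

**Definition 5.** Let $\mathcal Q$ be a family of cells in $X$, with union $D$. The triple $(Z,G,\mathcal Q)$ is a *configuration* if

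(i) $G=0$ and $D_t^2Z=0$ on $D$;

(ii) $L(Z,G)[\alpha]>0$ on $X\setminus D$ for all $\alpha\ne0$.

It is *even* if, in addition, $\partial_rJ=0$ on $D$.

Condition (i) gives $L(Z,G)=0$ on $D$. It also shows that every point of $\Phi(D)$ is a zero of some $H_\lambda$ with $|\lambda|\le1/2$. The next lemma shows that (1) can fail only within the image of a single cell. We will then shrink the cells while almost preserving the volume of $\Phi(D)$.

**Lemma 6.** *Let $(Z,G,\mathcal Q)$ be a configuration. Suppose that (1) fails for some $H_\lambda$ and distinct $x,y\in X$, and write $y-x=(\alpha,\sigma)$. Then $0<\|\alpha\|\le\operatorname{diam}P$ for some $P\times I\in\mathcal Q$.*

*Proof.* Write $x+s(y-x)=\Phi(t(s),r(s))$ for $0\le s\le1$. Then $\dot t=\alpha$ and $\sigma=\langle\nabla_tZ,\alpha\rangle+J\dot r$. Differentiating the last identity gives
$$\frac{d}{ds}(J^2\dot r)=J\big((\partial_rJ)\dot r^2-\langle D_t^2Z\,\alpha,\alpha\rangle\big).$$
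Put
$$\varphi(s):=J\,\langle H_\lambda(x+s(y-x)),y-x\rangle=J\langle G,\alpha\rangle+(r-\lambda)J^2\dot r .$$
Since $|r-\lambda|\le2$,
$$\begin{aligned}\dot\varphi-\frac{(\partial_rJ)\dot r}{J}\varphi&=\langle D_t(JG)\alpha,\alpha\rangle+J\dot r\langle\partial_rG,\alpha\rangle+(J\dot r)^2-(r-\lambda)J\langle D_t^2Z\,\alpha,\alpha\rangle\\&\ge L(Z,G)[\alpha]+\big(J\dot r+\tfrac12\langle\partial_rG,\alpha\rangle\big)^2 .\end{aligned}$$
Both terms in the last line are nonnegative. Failure of (1) means that $\varphi(0)\ge0\ge\varphi(1)$. Using an integrating factor, we conclude that both terms vanish identically.

If $\alpha=0$, the second term is $\sigma^2>0$. Hence $\alpha\ne0$, and the vanishing of the first term places the curve $(t(s),r(s))$ in $D$. Being connected, the curve lies in one cell. □

**Lemma 7.** *Let $\mathcal Q'$ be a family of cells in $X$ with union $D'$, and let $M\ge1$. There are a smooth mapping $\Gamma$ with values in $\mathbb R^m$ that vanishes on $D'$, a continuous function $\nu\ge0$ with zero set $D'$, and a constant $C_0$ such that, on $X$,*
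$$\langle D_t\Gamma\,\alpha,\alpha\rangle-M\|\alpha\|\,|\langle\Gamma,\alpha\rangle|\ge\nu\|\alpha\|^2,\qquad\|\partial_r\Gamma\|^2\le C_0\nu .\tag{3}$$

*Proof.* Let $P\subset\mathbb R^m$ be a simplex or the empty set. Write $P$ as a countable intersection of balls $\{q_k\le0\}$, where $q_k(t)=\|t-t_k\|^2-\rho_k^2$. Let $h(q)=\exp(M^2q-1/q)$ for $q>0$ and $h(q)=0$ otherwise, so that $h'\ge M^2h$. Put
$$A_P(t):=\sum_kc_kh(q_k(t))(t-t_k),\qquad\nu_P(t):=\tfrac12\sum_kc_kh(q_k(t)),$$
where $c_k>0$ decreases fast enough for convergence in $C^\infty$ on compact sets. Then $A_P=0$ on $P$, and $\nu_P$ has zero set $P$. With $y=\langle t-t_k,\alpha\rangle$, we have
$$h\|\alpha\|^2+2h'y^2-Mh\|\alpha\||y|\ge\tfrac12h\|\alpha\|^2 .$$
Summation gives the first inequality of (3) for $(A_P,\nu_P)$.

Now let $\mathcal Q'=\{P_j\times I_j\}$. Choose smooth functions $\theta_j(r)\ge0$ with disjoint supports and with $\theta_j=1$ near $I_j$. Choose a smooth function $b(r)$ with zero set $\bigcup_jI_j$. Define
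$$\Gamma:=\sum_j\theta_jA_{P_j}+b^2A_\emptyset,\qquad\nu:=\sum_j\theta_j\nu_{P_j}+b^2\nu_\emptyset .$$
The vanishing properties are immediate, and the first inequality of (3) follows by summation. Since $|b|$ is bounded away from zero on the supports of the $\theta_j'$ in $[-1/2,1/2]$, we have $\|\partial_r\Gamma\|\le C|b|$ on $X$. As $\nu_\emptyset>0$, the second inequality follows. □

If $J>0$ and $\|\nabla_tJ\|\le MJ$, then (3) gives, for $\tau>0$,
$$\langle D_t(J\tau\Gamma)\alpha,\alpha\rangle-\tfrac14\langle\tau\,\partial_r\Gamma,\alpha\rangle^2\ge\tau\big(J-\tfrac14\tau C_0\big)\nu\|\alpha\|^2 .\tag{4}$$

**Lemma 8.** *Let $(Z,G,\mathcal Q)$ be a configuration, and let each cell of a family $\mathcal Q'$ lie in the interior of a cell of $\mathcal Q$. Take $\Gamma$ from Lemma 7, with any $M\ge1$ satisfying $\|\nabla_tJ\|\le MJ$ on $X$. Then $(Z,G+\tau\Gamma,\mathcal Q')$ is a configuration for all small $\tau>0$.*

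*Proof.* Condition (i) is clear. On $D\setminus D'$, condition (ii) follows from (4), because $G$ and its derivatives vanish on $D$.

Let $Y$ be the closure of $X\setminus D$. It is disjoint from $D'$, so $\nu>0$ on $Y$. We have
$$L(Z,G+\tau\Gamma)[\alpha]=L(Z,G)[\alpha]+\tau\Big(\langle D_t(J\Gamma)\alpha,\alpha\rangle-\tfrac12\langle\partial_rG,\alpha\rangle\langle\partial_r\Gamma,\alpha\rangle\Big)+O(\tau^2)$$
uniformly on the compact set $Y\times\{\|\alpha\|=1\}$. The first term is nonnegative and vanishes only over $Y\cap D$. There $\partial_rG=0$, so the coefficient of $\tau$ is at least $J\nu>0$. By compactness, the sum is positive for all small $\tau>0$. □

Cutting a layer of relative thickness $\delta$ from a cell normally costs volume of order $\delta$. In the next lemma we first redistribute the Jacobian so that it is small on the layer to be removed. The cost is then of order $\delta^2$.

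**Lemma 9.** *Let $(Z,G,\mathcal Q)$ be an even configuration, let $0<\delta<1/n$, and let $\gamma>0$. There is an even configuration $(Z',G',\mathcal Q')$ such that*

(i) *each new cell $P'\times I'$ lies in an old cell $P\times I$ with $\operatorname{diam}P'\le(1-\delta)\operatorname{diam}P$;*

(ii) *$\Phi'(D')\subset\Phi(D)$ and $\operatorname{vol}\Phi'(D')\ge(1-n^2\delta^2)\operatorname{vol}\Phi(D)$;*

(iii) *$\|H'_\lambda-H_\lambda\|_\omega\le\gamma$ for $|\lambda|\le1$.*

*Proof.* We treat all cells simultaneously, using the following notation for one cell $P\times I$. Let $\beta_1,\dots,\beta_n$ be the barycentric coordinates of $P$. On the cell, $J$ is a positive affine function of $t$ alone. Thus $J=\sum_ij_i\beta_i$ with constants $j_i>0$.

Fix $\eta>0$ with $2\eta<\delta$ and $\delta+2m\eta<1$. Step 3 will impose one more smallness condition on $\eta$, independent of the intervening choices. Put $\widetilde P:=\{\beta_i\ge\eta\text{ for all }i\}$. Choose a compact interval $\widetilde I\subset\operatorname{int}I$ with rational endpoints and length $|\widetilde I|\ge(1-\eta)|I|$. Choose a smooth function $\chi(t)\in[0,1]$ that is supported in $\operatorname{int}P$ and equals $1$ on an open neighborhood $V$ of $\widetilde P$.

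*Step 1: oscillation.* Let $b$ be a smooth function with values in $[0,1]$, supported in $(0,1/n)$, and equal to $1$ on a compact interval $\Theta$ of length $(1-\eta)/n$. Let $b_i$ be the $1$-periodic extension of $b(\cdot-(i-1)/n)$, and put $\Theta_i:=\Theta+(i-1)/n$. The functions
$$\psi_i(\theta):=\int_0^\theta\Big(nb_i-\sum_kb_k\Big)$$
are $1$-periodic and vanish near the integers. The numbers $1+\psi_i'$ are nonnegative and sum to $n$, and $1+\psi_i'=n$ on $\Theta_i+\mathbb Z$.

Let $N$ range over the positive integers for which the endpoints of all the intervals $N\widetilde I$ are integers. For $r\in\widetilde I$, define
$$Z_N(t,r):=Z(t,r)+\frac1N\chi(t)\sum_ij_i\beta_i(t)\psi_i(Nr),$$
and put $Z_N=Z$ when $r$ lies in none of the intervals $\widetilde I$. This function is smooth. On $P\times\widetilde I$,
$$J_N:=\partial_rZ_N=(1-\chi)J+\chi\sum_ij_i\beta_i\,\big(1+\psi_i'(Nr)\big).\tag{5}$$
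The $\beta_i$ are bounded away from zero on $\operatorname{supp}\chi$. Hence there is $M\ge1$, independent of $N$, such that on $X$
$$M^{-1}\le J_N\le M,\qquad\|\nabla_tJ_N\|\le MJ_N,\qquad\|\nabla_tJ\|\le MJ .$$
Since $Z_N(t,\cdot)$ is increasing and agrees with $Z(t,\cdot)$ at the ends of $I$, we also have $\Phi_N(P\times I)=\Phi(P\times I)$.

*Step 2: absorbing the error.* Apply Lemma 8 to $(Z,G,\mathcal Q)$ with this $M$ and the family $\widetilde{\mathcal Q}$ of cells $\widetilde P\times\widetilde I$. Put $\widetilde G:=G+\tau\Gamma$. We take $\tau$ so small that, in addition, $\tau C_0\le2/M$ and the mappings (2) change by at most $\gamma/3$ in $\|\cdot\|_\omega$.

We claim that $(Z_N,\widetilde G,\widetilde{\mathcal Q})$ is a configuration for large $N$. Condition (i) holds because $\chi=1$ on $V$. Condition (ii) needs checking only on the sets $\operatorname{supp}\chi\times\widetilde I$. There $\widetilde G=\tau\Gamma$, so (4), applied to $J_N$, gives
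$$L(Z_N,\widetilde G)[\alpha]\ge\Big(\frac{\tau\nu}{2M}-2M\|D_t^2Z_N\|\Big)\|\alpha\|^2 .$$
For $t\in V$, we have $D_t^2Z_N=0$. On the compact set $(\operatorname{supp}\chi\setminus V)\times\widetilde I$, the function $\nu$ has a positive minimum, while $D_t^2Z_N=O(1/N)$. This proves the claim.

As $N\to\infty$, we have $\Phi_N^{-1}\to\Phi^{-1}$ and $\nabla_tZ_N\to\nabla_tZ$ uniformly. The first derivatives of $\Phi_N^{-1}$ and $\nabla_tZ_N$ are bounded independently of $N$. Thus the mappings (2) for $(Z_N,\widetilde G)$ converge uniformly to those for $(Z,\widetilde G)$, with bounded Lipschitz constants. Fix $N$ so large that the claim holds and these mappings differ by at most $\gamma/3$ in $\|\cdot\|_\omega$.

*Step 3: cutting.* For $i=1,\dots,n$, put
$$P_i:=\{\beta_i\ge\delta,\ \beta_k\ge2\eta\text{ for }k\ne i\}.$$
This is a homothetic copy of $P$ with ratio $1-\delta-2m\eta$. Let $\mathcal Q'$ consist of the cells $P_i\times I'$, where $I'$ is a component of $\{r\in\widetilde I:Nr\in\Theta_i+\mathbb Z\}$. They have disjoint intervals and lie in the interiors of cells of $\widetilde{\mathcal Q}$.

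A second application of Lemma 8 gives a configuration $(Z',G',\mathcal Q')$ with $Z'=Z_N$, at a further cost of at most $\gamma/3$. By (5), $J_N=nj_i\beta_i$ on $P_i\times I'$, so this configuration is even.

Only the volume estimate remains. The images of the new cells in $P\times I$ have total volume
$$(1-\eta)\,|\widetilde I|\sum_ij_i\int_{P_i}\beta_i .$$
This does not depend on $N$, and it tends to $|I|\sum_ij_i\int_{P\cap\{\beta_i\ge\delta\}}\beta_i$ as $\eta\to0$. The image of the old cell has volume $|I|\sum_ij_i\int_P\beta_i$, and
$$\frac{\int_{P\cap\{\beta_i<\delta\}}\beta_i}{\int_P\beta_i}=m(m+1)\int_0^\delta s(1-s)^{m-1}\,ds\le\frac{n^2\delta^2}{2}.$$
Therefore (ii) holds when $\eta$ is small enough. □

**Theorem 10.** *Let $n\ge2$, let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\varepsilon>0$. Let $\omega$ be positive and nondecreasing, with $\omega(s)/s\to\infty$ as $s\downarrow0$. There are continuous mappings $F_1,F_2:K\to\mathbb R^n$ such that*

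(i) *$F=(F_1,F_2)$ is strictly $\xi$-pseudomonotone on $K$;*

(ii) *$\|F_i(x)-F_i(y)\|\le C\omega(\|x-y\|)$ for distinct $x,y\in K$;*

(iii) sol(VVI) *contains a compact set $E$ with $\operatorname{vol}(K\setminus E)<\varepsilon$.*

*Proof.* After a translation and a contracting homothety, we may assume that $K\subset X$. Put $\delta_k=c/k$, with $0<c<1/n$ so small that $n^2\operatorname{vol}(X)\sum_k\delta_k^2<\varepsilon$. Start from the even configuration $Z=r$, $G=0$, $\mathcal Q=\{X\}$. Apply Lemma 9 repeatedly, with parameters $\delta_k$ and $\gamma_k$, where $\gamma_1=1$ and the later $\gamma_k$ are chosen below.

Let $H^k_\lambda$ and $E_k:=\Phi_k(D_k)$ belong to the $k$th configuration. Its simplices have diameter at most
$$d_k:=\operatorname{diam}P_0\prod_{j\le k}(1-\delta_j),$$
and $d_k\to0$ because $\sum_j\delta_j=\infty$. The compact sets $E_k$ decrease, and $\operatorname{vol}(X\setminus\bigcap_kE_k)<\varepsilon$.

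Let $Y_k$ consist of the pairs $(x,y)\in X^2$ whose difference $(\alpha,\sigma)$ satisfies either $\|\alpha\|\ge2d_k$, or $\alpha=0$ and $|\sigma|\ge d_k$. These sets are compact, and together they contain every pair of distinct points. By Lemma 6, the left side of (1) for $H^k_\lambda$ is at least some $\varepsilon_k>0$ for all $(x,y)\in Y_k$ and $|\lambda|\le1$. Choose
$$\gamma_{k+1}\le\gamma_k/2,\qquad2\gamma_{k+1}\operatorname{diam}X<\varepsilon_k .$$
Then $H^k_\lambda$ converges in $\|\cdot\|_\omega$ to a continuous mapping $H^\infty_\lambda$, which is affine in $\lambda$ and satisfies $\|H^\infty_\lambda-H^k_\lambda\|_\omega\le2\gamma_{k+1}$. Consequently $H^\infty_\lambda$ satisfies (1) on every $Y_k$. The restrictions $F_1:=H^\infty_{-1}|_K$ and $F_2:=H^\infty_1|_K$ have properties (i) and (ii).

Let $x\in E:=K\cap\bigcap_kE_k$. For each $k$, there is $\lambda_k\in[-1/2,1/2]$ with $H^k_{\lambda_k}(x)=0$. Passing to a subsequence gives $H^\infty_\lambda(x)=0$ for some $|\lambda|\le1/2$. Thus $f_\xi(x)=0$ for some $\xi\in\Sigma^+$, and $x\in\operatorname{sol}(\mathrm{VVI})$ by Lemma 1. □

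**Remark 11.** (a) The set $K$ may be a polytope, as in [8, 9]. Repeating $F_2$ gives the same result for every $p\ge2$. By Lemma 3, the solution set cannot have full measure in $K$ when $p\le n$.

(b) In Theorem 10, each $(\mathrm{VI})_\xi$ has exactly one solution $x(\xi)$. The mapping $\xi\mapsto x(\xi)$ has closed graph and takes values in the compact set $K$, so it is continuous. Its fibers are intervals. Hence sol(WVVI) is a simple arc of positive volume, like the curves of Osgood [15].

## 4. Solution Sets of Measure Zero

In this section, $p\le n$ and each $F_i$ is continuous and strictly pseudomonotone. Nothing is assumed about the other scalarizations. We first put a hypothetical solution set of positive volume into a normal form.

For $d\ge1$, let $e_0,\dots,e_d\in\mathbb R^d$ be unit vectors with $\langle e_i,e_j\rangle=-1/d$ for $i\ne j$. Their convex hull has inradius $1/d$, so
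$$\max_i\langle e_i,\zeta\rangle\ge\|\zeta\|/d\qquad(\zeta\in\mathbb R^d).\tag{6}$$
Points of $\mathbb R\times\mathbb R^d$ are written $x=(t_x,z_x)$.

**Lemma 12.** *Suppose that $\operatorname{vol}\operatorname{sol}(\mathrm{WVVI})>0$. Then, for some $d\ge1$, there are continuous, strictly pseudomonotone mappings $F_i=(c_i,a_i)$, $0\le i\le d$, on a closed ball $B\subset\mathbb R\times\mathbb R^d$ centered at $0$, and a compact set $E\subset B$ with density one at $0$, such that the following hold.*

(i) *$\|a_i-e_i\|\le1/(2d)$ on $B$.*

(ii) *There are $u(x)\in\mathbb R^d$ and weights $\xi_i(x)\ge1/(2d+2)$, which are Lipschitz functions of $(F_0(x),\dots,F_d(x))$, with $\|u\|\le1$ and $\langle F_i,(1,u)\rangle=0$ on $B$ for $i\ge1$.*

(iii) *For $x\in E$, all $y$, and all $i$,*
$$\sum_j\xi_j(x)F_j(x)=0,\qquad\langle F_i(x),y-x\rangle=\langle a_i(x),w(x,y)\rangle,\tag{7}$$
*where $w(x,y):=z_y-z_x-(t_y-t_x)u(x)$.*

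*If the original components are all monotone, all locally Lipschitz, all gradients, or all strongly pseudomonotone, then so are the new ones.*

*Proof.* The boundary of $K$ is null, and $0\in\operatorname{conv}\{F_i(x)\}$ at each interior weak solution. Hence, for some index set $I$, the points $x\in\operatorname{int}K$ at which $I$ is minimal with $0\in\operatorname{conv}\{F_i(x):i\in I\}$ form a Borel set $W$ of positive measure. A strictly pseudomonotone mapping has at most one zero, so we may write $I=\{0,\dots,d\}$ with $1\le d\le n-1$. On $W$, minimality shows that the relation among the $F_i$, $i\in I$, has positive coefficients and that any $d$ of these vectors are independent.

Choose a density point $x_0\in W$ and a $(d+1)$-dimensional subspace $S$ containing the $F_i(x_0)$, $i\in I$. Near $x_0$, the orthogonal projections onto $S$ of any $d$ of these components remain independent. By Fubini's theorem, some translate of $S$ meets this part of $W$ in positive $(d+1)$-dimensional measure. Restrict the components to that translate and project them onto $S$. Choose a compact subset $E$ of the intersection with positive measure, and move one of its density points to $0$.

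Multiply the components by positive constants so that $\sum_iF_i(0)=0$. A substitution $F_i\mapsto A^{\mathsf T}F_i(A\,\cdot)$ with $A$ invertible then gives $F_i(0)=(0,e_i)$. All these operations preserve strict pseudomonotonicity and the four listed properties.

Define $u$ by $c_i+\langle a_i,u\rangle=0$ for $i\ge1$, and define $\xi$ by $\sum_i\xi_ia_i=0$ and $\sum_i\xi_i=1$. Both systems are nonsingular at $0$, where $u=0$ and $\xi_i=1/(d+1)$. Thus (i) and (ii) hold on a small ball $B$. Replace $E$ by $E\cap B$. On $E$, the normalized positive relation among the $F_i$ must have coefficients $\xi_i$. Hence $F_0$ is also orthogonal to $(1,u)$ there, which proves (7). □

By (i) and (6), for $x\in B$,
$$\|a_i(x)\|\le\tfrac32,\qquad\max_i\langle a_i(x),\zeta\rangle\ge\|\zeta\|/(2d).\tag{8}$$
Moreover, $w(x,y)\ne0$ for distinct $x,y\in E$. Otherwise strict pseudomonotonicity would give $\langle F_i(y),y-x\rangle>0$ for all $i$, contrary to the relation (7) at $y$.

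**Lemma 13.** *Let $E'\subset\mathbb R\times\mathbb R^d$ be compact. Suppose that $\pi:E'\to\mathbb R^d$ is continuous and injective, and that*
$$\|y-x\|\le C\big(|t_y-t_x|+\|\pi(y)-\pi(x)\|\big)\qquad(x,y\in E').\tag{9}$$
*Then $E'$ has measure zero.*

*Proof.* The compact set $\{(t_x,\pi(x)):x\in E'\}$ meets each line parallel to the $t$-axis at most once, so it is null. By (9), $E'$ is a Lipschitz image of it. □

**Theorem 14.** *Let $p\le n$, and let $F_1,\dots,F_p$ be continuous and strictly pseudomonotone on a closed convex set $K\subset\mathbb R^n$. Then* sol(WVVI) *has measure zero in each of the following cases:*

(a) *every $F_i$ is monotone;*

(b) *every $F_i$ is locally Lipschitz;*

(c) *every $F_i$ is a gradient on $\operatorname{int}K$.*

*Proof.* Suppose otherwise, and pass to the setting of Lemma 12.

(a) By Mignot's theorem [16], a monotone mapping on an open subset of a Euclidean space is differentiable almost everywhere. Hence, for some $k$, the compact set
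$$\{x\in E:\|F_i(y)-F_i(x)\|\le k\|y-x\|\text{ for all }y\in B\text{ and all }i\}$$
has positive measure. Replace $E$ by this set. Then $a_i$, $u$, and $\xi$ are Lipschitz on $E$.

For distinct $x,y\in E$, write $w=w(x,y)$, $\Delta t=t_y-t_x$, and $\Delta u=u(y)-u(x)$. The numbers $g_i:=\langle F_i(y)-F_i(x),y-x\rangle$ are nonnegative, and (7) gives
$$\sum_i\xi_i(y)g_i=\sum_i\big(\xi_i(x)-\xi_i(y)\big)\langle a_i(x),w\rangle .$$
Thus $0\le g_i\le C\|y-x\|\|w\|$ for each $i$. On the other hand,
$$g_i=\langle a_i(y)-a_i(x),w\rangle-\Delta t\,\langle a_i(y),\Delta u\rangle .$$
By (8), it follows that $|\Delta t|\|\Delta u\|\le C\|y-x\|\|w\|$.

Note that $\|y-x\|\le2|\Delta t|+\|w\|$. If $\|w\|\le|\Delta t|$, the preceding estimate gives $\|\Delta u\|\le C\|w\|$. If $\|w\|>|\Delta t|$, the Lipschitz property of $u$ gives the same bound. So $\|\Delta u\|\le\Lambda\|w\|$ for a constant $\Lambda>0$.

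On the part of $E$ in a slab $|t-t_0|\le1/(2\Lambda)$, put $\pi(x):=z_x-(t_x-t_0)u(x)$. Then
$$\|\pi(y)-\pi(x)\|=\|w-(t_y-t_0)\Delta u\|\ge\|w\|/2 .$$
Hence $\pi$ is injective and satisfies (9). Finitely many slabs cover $E$, so $E$ is null by Lemma 13, a contradiction.

(b) Now $u$ is Lipschitz on $B$. For $x$ near $0$, let $\pi(x)$ be the value at $t=0$ of the solution of $z'=u(t,z)$ through $x$. Gronwall's inequality gives continuity and (9). By Lemma 13, it suffices to show that a trajectory $\gamma(t)=(t,z(t))$ meets $E$ at most once.

The derivative $\gamma'$ is Lipschitz, and $\langle F_i(\gamma),\gamma'\rangle=0$ for $i\ge1$. For such $i$ and small $s>0$, pseudomonotonicity gives $\langle F_i(\gamma(t)+s\gamma'(t)),\gamma'(t)\rangle\ge0$. Since $\gamma(t+s)=\gamma(t)+s\gamma'(t)+O(s^2)$ and $F_i$ is Lipschitz,
$$\langle F_i(\gamma(t+s)),\gamma'(t+s)-\gamma'(t)\rangle\le Cs^2 .$$
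Thus $\langle a_i(\gamma(t)),z''(t)\rangle\le0$ for $i\ge1$ and almost every $t$. It follows that $\langle e_i,z''\rangle\le\|z''\|/(2d)$ for $i\ge1$, and (6) forces $\langle e_0,z''\rangle\ge\|z''\|/d$. Therefore $\langle a_0(x),z''(t)\rangle\ge0$ for every $x\in B$.

If $x,y\in E$ lie on $\gamma$, then $w(x,y)=\int_{t_x}^{t_y}(t_y-t)z''(t)\,dt$. By (7), $\langle F_0(x),y-x\rangle\ge0$, whichever of $t_x,t_y$ is larger. Likewise $\langle F_0(y),x-y\rangle\ge0$, so $x=y$ by (1).

(c) Write $F_i=\nabla h_i$ and $\pi:=(h_1,\dots,h_d)$. The inverse function theorem gives (9) near $0$. Suppose that $\pi(x)=\pi(y)$ for distinct $x,y\in E$. Then $\langle F_i(x),y-x\rangle<0$ for $i\ge1$, since otherwise $h_i$ would increase strictly from $x$ to $y$. By (7), $\langle F_0(x),y-x\rangle>0$. Symmetrically, $\langle F_0(y),x-y\rangle>0$, contrary to (1). So $\pi$ is injective on $E$, and Lemma 13 gives a contradiction. □

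The next example shows that Theorem 14 cannot be improved to a bound below $n$ on the Hausdorff dimension, even when (a), (b), and (c) hold together.

**Example 15.** Let $n\ge2$. By [17, Theorem 1.11], there is a continuous $g:\mathbb R\to\mathbb R^{n-1}$ for which $S:=\{(g(z),z):0\le z\le1\}$ has Hausdorff dimension $n$. Let $K$ be a closed ball containing $S$. Enumerate the pairs consisting of an open interval $I_k$ and a ball $\{q_k\le0\}\supset g(I_k)$, both with rational data, where $q_k(t)=\|t-t_k\|^2-\rho_k^2$. Let $b_k$ be smooth and nonzero exactly on $I_k$. Let $h$ be smooth and convex, zero on $(-\infty,0]$, and with $h'>0$ on $(0,\infty)$.

By Young's inequality, the second derivative of $V_k(t,z):=b_k(z)^2h(q_k(t))$ in the direction $(\alpha,\sigma)$ is at least $b_k^2h'(q_k)\|\alpha\|^2-C_k\sigma^2$ on $K$. Choose $c_k>0$ such that $V:=\sum_kc_kV_k$ converges in $C^\infty$ on compact sets and $\sum_kc_kC_k\le1/2$.

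The functions $V+(z\pm2)^2/2$ then have second derivative at least $\sigma^2/2+\nu\|\alpha\|^2$, where $\nu\ge0$ is positive off the graph of $g$. They are therefore strictly convex on $K$. On $S$, their gradients equal $(0,z\pm2)$ and point in opposite directions. So the VVI formed by these two smooth, strictly monotone gradients has $S\subset\operatorname{sol}(\mathrm{VVI})$.

We turn to strongly pseudomonotone components. Their scalarizations can have many solutions, as in [8, Example 9], and continuity alone provides no Lipschitz flow. We use a covering argument instead. In the setting of Lemma 12, define for $x\in E$ the tube
$$T(x,\ell,h):=\{y:|t_y-t_x|\le\ell,\ \|w(x,y)\|\le h\}.$$
The *line of $x$* is $\{y:w(x,y)=0\}$. A tube $T$ is *$\eta$-full* if $\operatorname{vol}(T\setminus E)\le\eta\operatorname{vol}T$.

**Lemma 16.** *In the setting of Lemma 12, there are $\eta,\kappa\in(0,1)$, depending only on $d$, with the following property. Let $T(x,\ell,h)$ be $\eta$-full. Suppose that $y\in E$, that $|t_y-t_x|\le\kappa\ell$, and that the line of $y$ meets $T(x,\kappa\ell,\kappa h)$. Then*
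$$\|u(y)-u(x)\|\le\frac{4d}{\kappa}\cdot\frac h\ell .$$

*Proof.* We use the following rule for points $b,v,y'\in E$ and an index $i$.

(∗) *Suppose that $\langle a_j(b),w(b,v)\rangle\ge0$ for all $j\ne i$, and that $y'=(1-\theta)v+\theta b+(0,\zeta)$ with $\theta\ge0$ and $\langle a_i(v),\zeta\rangle\ge0$. Then $\langle F_i(y'),y'-v\rangle\ge0$.*

Indeed, pseudomonotonicity gives $\langle F_j(v),v-b\rangle\ge0$ for $j\ne i$. The positive relation at $v$ then gives $\langle F_i(v),b-v\rangle\ge0$. Hence $\langle F_i(v),y'-v\rangle\ge0$, and pseudomonotonicity proves the rule.

Pass to the coordinates $((t-t_x)/\ell,\ w(x,\cdot)/h)$. This replaces $u$ by $(\ell/h)(u-u(x))$ and $w$ by $w/h$. Keeping the vectors $a_i$, we divide every pairing in (7) by $h$, so (∗) remains valid. We may therefore assume that $x=0$, $u(x)=0$, and $\ell=h=1$. The bound $\|u\|\le1$ is lost, but it is not used in this proof.

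Let $q$ be a point on the line of $y$ with $|t_q|,\|z_q\|\le\kappa$. After reflecting the $t$-axis if necessary, we have $t_y\ge t_q$. Set
$$\tau=\frac1{200d^2},\qquad\kappa=\frac\tau{16},\qquad\rho=\frac\kappa{100}.$$
Choose $\eta$ so small that fullness forces $E$ to meet every ball of radius $\rho$ centered at a point with $|t|,\|z\|\le1/2$. By Lemma 12(i), all values of the $a_j$ satisfy
$$\begin{aligned}\langle a_j,\zeta\rangle&\ge0\quad(j\ne i)&&\text{if }\|\zeta+e_i/2\|\le1/(8d),\\ \langle a_i,-\zeta\rangle&\ge1/5&&\text{if }\|\zeta+e_i/2\|\le\rho .\end{aligned}\tag{10}$$

Choose $b\in E$ within $\rho$ of $(\tau,0)$. We first bound $u(b)$. For any $i$, choose $v\in E$ within $\rho$ of $(1/2,-e_i/2)$. Write $b=(1-\theta)v+(0,\zeta)$, where $1-\theta=t_b/t_v\in[\tau,1]$. By (10), $\langle a_i(v),\zeta\rangle\ge\tau/5-2\rho>0$, and (∗) applies to the triple $(0,v,b)$. Thus
$$0\le\langle a_i(b),z_b-z_v\rangle+(t_v-t_b)\langle a_i(b),u(b)\rangle .$$
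The first term is at most $1$, and $t_v-t_b\ge1/4$. Hence $\langle a_i(b),-u(b)\rangle\le4$ for all $i$, and $\|u(b)\|\le8d$ by (8).

Now put $U:=\|u(y)\|$, and choose $i$ with $\langle e_i,u(y)\rangle\ge U/d$. Then $\langle a_i,u(y)\rangle\ge U/(2d)$ for every value of $a_i$. Choose a new point $v\in E$ within $\rho$ of $(-2\kappa,-e_i/2)$. Since $|t_v-t_b|\le2\tau$,
$$\|w(b,v)+e_i/2\|\le2\rho+16d\tau\le1/(8d).$$
Write $y=(1-\theta)v+\theta b+(0,\zeta)$, where $\theta=(t_y-t_v)/(t_b-t_v)\in[0,1/4]$. As $z_y=z_q+(t_y-t_q)u(y)$, we have $\langle a_i(v),z_y\rangle\ge-2\kappa$. Therefore
$$\langle a_i(v),\zeta\rangle\ge-2\kappa+\tfrac34\cdot\tfrac15-2\rho>0 .$$
By (10), the rule (∗) applies to $(b,v,y)$. Since $q$ lies on the line of $y$, it gives
$$0\le\langle F_i(y),q-v\rangle=\langle a_i(y),z_q-z_v\rangle-(t_q-t_v)\langle a_i(y),u(y)\rangle\le1-\frac\kappa2\cdot\frac U{2d}.$$
Thus $U\le4d/\kappa$. □

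**Theorem 17.** *Let $p\le n$, and let $F_1,\dots,F_p$ be continuous and strongly pseudomonotone on a closed convex set $K\subset\mathbb R^n$. Then* sol(WVVI) *has measure zero.*

*Proof.* Suppose otherwise, and pass to the setting of Lemma 12. Let $\mu$ be a common modulus of strong pseudomonotonicity. For $x,y\in E$, the relation at $y$ provides an index $i$ with $\langle F_i(y),x-y\rangle\ge0$. Consequently
$$\mu\|x-y\|^2\le\langle F_i(x),x-y\rangle\le2\|w(x,y)\| .\tag{11}$$

Take $\eta,\kappa$ from Lemma 16, and put $s=\kappa/2$. Let $B_r$ be the closed ball of radius $r$ about $0$. For $x\in E\cap B_r$ and $k\ge0$, define
$$T_k(x):=T(x,rs^k,rs^{3k})\subset B_{4r}.$$
The volume of $T_0(x)$ is a fixed multiple of $r^{d+1}$, and $E$ has density one at $0$. Hence all the tubes $T_0(x)$ are $\eta$-full when $r$ is small.

By (11), the proportion of $T_k(x)$ occupied by $E$ is at most $(2s^k/(\mu r))^{1/2}$, which tends to zero as $k\to\infty$. So there is a first index $k(x)\ge1$ for which $T_{k(x)}(x)$ is not $\eta$-full. For fixed $r$, these indices are bounded.

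Select pairwise disjoint tubes $T_{k(x)}(x)$ successively, each time taking one with the smallest available index. The process stops, because their volumes are bounded below. For every $y\in E\cap B_r$, the tube $T_{k(y)}(y)$ then meets a selected tube $T_{k(x)}(x)=T(x,\ell,h)$ with $k(x)\le k(y)$. It follows that $|t_y-t_x|\le2\ell$, and that the line of $y$ contains a point $q\in T(x,\ell,2h)$ with $|t_y-t_q|\le\ell$.

The preceding tube $T_{k(x)-1}(x)=T(x,\ell/s,h/s^3)$ is $\eta$-full. Since $\kappa/s=2$, Lemma 16 applies to it and gives $\|u(y)-u(x)\|\le Ch/\ell$, where $C$ depends only on $d$. Therefore
$$\|w(x,y)\|=\|w(x,q)+(t_y-t_q)(u(y)-u(x))\|\le(2+C)h .$$
Thus $E\cap B_r$ is covered by the enlargements $T(x,2\ell,(2+C)h)$ of the selected tubes. The selected tubes are disjoint and not $\eta$-full, so
$$\operatorname{vol}(E\cap B_r)\le2(2+C)^d\sum_{T\text{ selected}}\operatorname{vol}T\le\frac{2(2+C)^d}{\eta}\operatorname{vol}(B_{4r}\setminus E)=o(r^{d+1}).$$
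This contradicts the density of $E$ at $0$. □

**Remark 18.** (a) Theorem 14(b) shows that the condition $\omega(s)/s\to\infty$ in Theorem 10 cannot be relaxed to allow $\omega(s)=s$.

(b) By Theorems 14(a) and 17, the solution set in Theorem 10 is not the solution set of any VVI with at most $n$ continuous components that are all strictly monotone or all strongly pseudomonotone. Moreover, no positive continuous factors can make both components of that example monotone. The passage from the hypothesis of [9] to that of [8] therefore cannot be undone by rescaling.

(c) Theorem 17 uses the componentwise hypothesis of [8, Theorems 34 and 38], without their assumption that the component problems have a common solution.

## 5. Conclusions

Strict $\xi$-pseudomonotonicity gives uniqueness in every scalarized problem, but it does not make the solution set small. In every dimension $n\ge2$, two continuous criteria can produce a solution arc that fills nearly all of a given convex body. For $p\le n$ continuous, strictly pseudomonotone components, the volume is zero if the components are all monotone, all locally Lipschitz, all gradients, or all strongly pseudomonotone. In the first three cases the Hausdorff dimension can still equal $n$. We do not know whether this can happen in the fourth.
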